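# Balanced Slashing

Claude

*Autonomous unpublished manuscript*

*An asymptotically optimal oblivious slashing function for restaking networks with comparable prizes*

## Abstract

In a *restaking network*, validators back many services with the same stake, and a *slashing function* decides how much they lose when services report them. Harsh slashing lets Byzantine services destroy the stake that other services rely on. Lenient slashing makes attacks cheap. Bar-Zur and Eyal asked which slashing function is optimal.

We introduce *balanced slashing*, an explicit monotone function that shifts each penalty toward the offenders who have lost the least. Suppose that at most $k$ services are Byzantine and that prizes differ by a factor polynomial in $k$. If any mechanism that respects allocations and gives no refunds makes a network robust, then so does balanced slashing, once stakes and allocations are multiplied by $O(\log^2 k)$. Stakes, allocations and attack thresholds are arbitrary.

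This factor is optimal among *oblivious* protocols, which are not tailored to the network: when the adversary orders the reports, each of them needs a factor $\Omega(\log^2 k)$. Submodular functions, including elastic slashing, are much weaker. Even when tailored to the network, they can need $\Omega(k/\log^2 k)$ times as much stake as balanced slashing.

## 1 Introduction

Bridges, oracles and other blockchain *services* deter their *validators* from misbehaving by threatening to confiscate, or *slash*, their stake. In a *restaking network* [1], one deposit backs several services. This saves capital, but it creates two risks. A coalition of validators may attack several services while paying only once. And a faulty, or *Byzantine*, service may slash honest validators, leaving them too little to lose elsewhere.

Bar-Zur and Eyal [2] put both risks in one model. Some services are Byzantine, and an adversary offers a subsidy $\beta$ for attacking the others. The network is *robust* if every attack still costs more than its prize plus $\beta$. They study *elastic* slashing, in which a validator loses the sum of the amounts it used in attacks, up to its stake. They conclude by asking for the optimal slashing function. They expect it to be monotone, and note that submodularity weakens Byzantine faults but makes attacks cheaper. They also leave asymmetric networks largely open.

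We address both questions. Where earlier work (§2) analyzes particular slashing rules, we consider all *mechanisms* that give no refunds and never take more than a validator has put at risk (§3). A mechanism may be designed for one specific network. We define the *margin* of a network, which grows linearly with its stakes and allocations, and show that no mechanism is robust below margin 1. The question is how much margin suffices against $k$ Byzantine services.

For submodular slashing functions the answer is $\Theta(k)$ in the worst case (§4). The obstacle is that such functions are *local*: a validator's penalty ignores what has happened to its partners. Each validator must then be charged as though its partners were already drained.

*Balanced slashing* (§5) removes this obstacle. It gives each validator a level, divides the penalty for each report with weights that decay exponentially in these levels, and slashes in proportion to level. It ignores the order of reports and never takes more than elastic slashing. If prizes differ by a factor of at most $\rho$, it is robust in every network with margin $O(\log k\cdot\log(k\rho))$. For $\rho$ polynomial in $k$, this is $O(\log^2 k)$.

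Online load balancing suggests that one logarithm should be enough. We show that both are needed when the adversary orders the reports, and hence for all functions that ignore the order (§6). The proof hides a random position at every validator, chosen so that all members of a service affect the probability of its failure at the same rate.

In summary (§7), our contributions are:

1. a necessary condition for robustness under any slashing mechanism;
2. a tight $\Theta(k)$ bound on the worst-case margin needed by local or submodular functions;
3. balanced slashing, which needs at most $O(\log k\cdot\log(k\rho))$ times the stake and allocations of the best mechanism, in every network;
4. a lower bound of $\Omega(\log^2 k)$ on this factor for oblivious protocols under adversarial ordering, in the fault model of [2]; and
5. a lower bound of $\Omega(\log^2 k)$ on the worst-case margin for all mechanisms, under adversarial ordering and general fault models.

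The lower bounds hold with equal prizes. The results are asymptotic, and we have not optimized the constants.

## 2 Related Work

**Restaking Networks.** EigenLayer [1] gave a sufficient condition for security without faults. Durvasula and Roughgarden [3] showed that multiplicative slack between attack costs and prizes limits cascades of attacks. For $\beta=0$, our margin is the analogue of their slack factor. Chitra and Pai [4] study validators who rebalance after attacks, Mamageishvili and Sudakov [5] compare the stake needed with and without restaking, and Zhang, Cho and Marmolejo-Cossío [6] study correlated random slashing.

The closest work is that of Bar-Zur and Eyal [2], from whom we take the model and the question. Chitra, Penna and Schneider [7] also compare slashing rules, including rules in which a penalty depends on the other attackers. Their goal is resistance to Sybil identities rather than to Byzantine services.

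**Online Load Balancing.** Dividing penalties among offenders resembles assigning jobs to eligible machines. Azar, Naor and Rom [8] showed that the competitive ratio of that problem is logarithmic, and Lemma 1 adapts their halving argument. Feldman, Friedman and Pippenger [9] showed that online matching is possible in a known expander. These algorithms use the order of arrival, so they do not bound the cost of an attack inserted in the middle of the sequence. History-independent assignment has been studied with the different goal of limiting reassignments [10, 11]. The counting step in Theorem 1 resembles the lower bound for oblivious routing in directed graphs [12].

**Matrix Scaling.** The iteration behind balanced slashing is a capped form of Sinkhorn scaling [13]. Allocating in proportion to machine weights is known to give nearly optimal matchings and schedules [14, 15]. We use the weights differently: the penalty is the *logarithm* of the scaling factor rather than the assigned load. This makes every report raise the losses of the validators it names.

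## 3 Restaking Networks and Slashing Mechanisms

We describe networks and reports (§3.1), Byzantine services (§3.2), and slashing mechanisms (§3.3). We then define the margin (§3.4).

### 3.1 Principals and Reports

As in [2], a network is a tuple $G=(V,S,\sigma,w,\theta,\pi)$. Validator $v\in V$ has stake $\sigma_v>0$ and allocates $w(v,s)\in[0,\sigma_v]$ to service $s\in S$. Service $s$ has a threshold $\theta(s)\in(0,1]$ and a prize $\pi(s)>0$. The network is *atomic* if every allocation is either zero or the validator's whole stake.

A *report* $j$ describes a successful attack on a service $s_j$. It lists amounts $\alpha_{jv}\in[0,w(v,s_j)]$ with

$$\sum_v \alpha_{jv}\ \ge\ \theta(s_j)\sum_v w(v,s_j).$$

The report *names* $v$ if $\alpha_{jv}>0$. It is *full* if $\alpha_{jv}=w(v,s_j)$ for all $v$.

A *record* $X$ is a set of reports on distinct services. We write $U(X)$ for the validators it names and $\pi(X)$ for its total prize. Its *elastic losses* are

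$$E_v(X)=\min\Big(\sigma_v,\ \sum_{j\in X}\alpha_{jv}\Big),\qquad E(X)=\sum_v E_v(X).$$

### 3.2 Byzantine Services

A Byzantine service files a report although no attack took place. A *fault model* $\mathcal F$ is a nonempty family of records that is closed under taking subsets. It lists what the Byzantine services may file. Throughout, $k\ge2$ is a known upper bound on the size of these records.

In the *budget model* of [2], $\mathcal F$ consists of the full reports of all sets $B$ of non-base services with $\sum_{s\in B}\pi(s)/\theta(s)\le f$. General fault models also describe correlated failures, and services that frame only some of their validators.

An *instance* is a triple $I=(G,\beta,\mathcal F)$ with $\beta\ge0$. The instance $C\cdot I$ multiplies all stakes, allocations and reported amounts by $C$, and keeps prizes, thresholds and $\beta$.

### 3.3 Slashing Mechanisms and Robustness

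**Definition 1 (Slashing Mechanism).** A *mechanism* assigns a loss $L_v(h)$ to each validator $v$ and each ordered record $h$. It *respects allocations*: $0\le L_v(h)\le E_v(h)$. It gives *no refunds*: appending a report to $h$ does not decrease any loss. A *slashing function* is a mechanism that ignores the order.

A slashing function is therefore monotone under inclusion. Elastic slashing is the function $L=E$.

Bar-Zur and Eyal show that their equilibrium notion of robustness holds exactly when every attack costs more than its prize plus $\beta$. We take this condition as the definition.

**Definition 2 (Robustness).** A mechanism is *robust* for $I$ if, for every $X\in\mathcal F$, every nonempty record $A$ on other services, and every ordering $h$ of $X\cup A$,

$$\sum_{v\in U(A)}\big(L_v(h)-L_v(h|_X)\big)\ >\ \pi(A)+\beta. \tag{1}$$

Here $h|_X$ is the ordering that $h$ induces on $X$.

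The left side is what the attackers lose by attacking. We quantify over all orderings because attackers can act while Byzantine reports are pending, and block producers choose the order. For slashing functions this quantifier has no effect.

We keep the voting weights $w$ fixed after slashing, whereas [2] truncates each allocation to the remaining stake. Our conclusions hold under both conventions. After a fault, our lower bounds use only full attacks, which succeed under any weights. For the upper bounds, validators can deposit a second copy of their stake that is never slashed, and then truncation never occurs.

### 3.4 The Margin

Every attack must cost its prize plus $\beta$. A mechanism cannot tell a Byzantine report from a true one, so it must collect $\beta$ again for each Byzantine report. This suggests the following quantity.

**Definition 3 (Margin).** The *margin* $\mu(I)$ is the largest $\mu$ such that

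$$E(A)\ \ge\ \mu\,\big(\pi(A)+\beta\big)\quad\text{for every nonempty record }A, \tag{2}$$

$$E(X)\ \ge\ \mu\,\big(\pi(X)+|X|\beta\big)\quad\text{for every }X\in\mathcal F. \tag{3}$$

Note that $\mu(C\cdot I)=C\mu(I)$.

**Proposition 1.** *If some mechanism is robust for $I$, then $\mu(I)\ge1$. This remains true if (1) is required only when $A$ comes after $X$. In the budget model, it also holds for every network that is $(f,\beta)$-robust in the sense of [2].*

The proof is in Appendix A.

## 4 Submodular Slashing Needs a Linear Margin

A slashing function is *local* if $L_v(X)$ depends only on the reports in $X$ that name $v$. It is *submodular* if each $L_v$ is submodular on the subsets of every record.

Every submodular function is local. Indeed, if $j$ does not name $v$, then

$$0\le L_v(X\cup\{j\})-L_v(X)\le L_v(\{j\})\le E_v(\{j\})=0.$$

A simple submodular function divides all elastic penalties by $k+1$ before applying the cap.

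**Proposition 2.** *If $\mu(I)>k+1$, then the function $L_v(X)=\min\big(\sigma_v,\frac1{k+1}\sum_{j\in X}\alpha_{jv}\big)$ is robust for $I$.*

This amounts to posting a fresh deposit for every fault. In the worst case, no local function does substantially better.

**Theorem 1.** *Let $\beta>0$, $\theta\in(0,1]$ and $k\ge2$. There is an instance with margin at least $\theta k/8$ for which no local slashing function is robust. Its network is atomic and has $O(k^5)$ services, with equal prizes, threshold $\theta$, and two validators each. Its fault model is the budget model that allows any $k$ services.*

The proof also rules out elastic slashing with any other allocations, as long as the stakes are unchanged and validators join no new services. Tuning the allocations therefore does not help. Both proofs are in Appendix B.

## 5 Balanced Slashing

We define the function (§5.1) and then analyze its robustness (§5.2). The proofs are in Appendix C.

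### 5.1 The Function

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest values of $\pi(s)+\beta$. Let $\rho=d_{\max}/d_{\min}$, which is at most the ratio between the largest and smallest prizes. Set

$$\eta=1+\ln(4k)\big(2+\log_2(k\rho)\big),\qquad R=\Big\lceil \eta+\ln\frac{\sum_v\sigma_v}{d_{\min}}\Big\rceil .$$

We use the function when $\mu(I)\ge30\eta$. Define the *capacity* of a validator, its *cap* in a report, and the *demand* of a report by

$$c_v=\frac{\sigma_v}{\eta},\qquad b_{jv}=\frac{\alpha_{jv}}{\eta},\qquad D_j=6\big(\pi(s_j)+\beta\big).$$

Then $b_{jv}\le c_v$, and (2) gives $\sum_v b_{jv}\ge5D_j$.

Given a record $X$, we compute a *level* $p_v$ for each validator and a level $q_j$ for each report. Start with $p^0_v=0$. For $t=0,1,2,\dots$, define $q_j^t$ and then $p_v^{t+1}$ by

$$\sum_{v} b_{jv}\min\big(1,e^{q_j^t-p_v^t}\big)=D_j, \tag{4}$$

$$\sum_{j\in X} b_{jv}\min\big(1,e^{q_j^t-p_v^{t+1}}\big)=c_v\big(1-e^{-p_v^{t+1}}\big). \tag{5}$$

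In (4), a report spreads its demand over its offenders and favors those at low levels. In (5), a validator raises its level until its share fits within its capacity.

Both equations have unique solutions. As $q_j^t$ grows, the left side of (4) rises continuously from 0 to $\sum_v b_{jv}>D_j$, strictly until it reaches that value. As $p_v^{t+1}$ grows from 0, the left side of (5) is nonincreasing and tends to 0, while the right side rises strictly from 0 toward $c_v$.

**Definition 4 (Balanced Slashing).** The loss of validator $v$ on record $X$ is

$$L_v(X)=\frac1{2R}\sum_{t=1}^{2R}\min\big(E_v(X),\ c_v\,p_v^t\big).$$

The solution of (4) is nondecreasing in the validators' levels. The solution of (5) is nondecreasing in the reports' levels and in $X$. By induction, **all levels are nondecreasing both in $t$ and in $X$**. Hence $L$ is a slashing function.

The equations are piecewise linear in $e^{q_j^t}$ and in $e^{-p_v^{t+1}}$ respectively, so sorting solves them. If $X$ has $z\ge2$ positive entries, evaluating $L(X)$ takes $O(Rz\log z)$ real arithmetic operations, comparisons and logarithms.

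A new report can raise the loss of a validator named only by earlier reports, though never above its elastic loss. Every function without this behavior is local, so Theorem 1 applies to it.

### 5.2 Robustness Analysis

The analysis rests on two facts. First, Byzantine reports leave every validator with stake to lose.

**Lemma 1.** *If $\mu(I)\ge30\eta$ and $X\in\mathcal F$, then $p_v^t\le\eta-1$ for all $v$ and $t$.*

Second, a validator's level rises enough to pay for its share of any new reports. This holds even though its share of the old reports may move to others.

**Lemma 2.** *Let $p,q$ be the levels for a record $X$, and let $\hat p,\hat q$ be the levels for a record $X\cup A$, where $A\cap X=\emptyset$. Fix $t$ and $v$, and let $\Delta=\hat p_v^{t+1}-p_v^{t+1}$. Then*

$$\sum_{j\in A}b_{jv}\min\big(1,e^{\hat q_j^t-\hat p_v^{t+1}}\big)\ \le\ c_v\big(1-e^{-\Delta}\big).$$

Together they give our main result.

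**Theorem 2.** *Balanced slashing is robust for every instance with at most $k$ Byzantine services and margin at least $30\eta=O(\log k\cdot\log(k\rho))$.*

Combining it with Proposition 1 compares balanced slashing with every other mechanism.

**Corollary 1.** *If some mechanism is robust for $I$, then balanced slashing is robust for $30\eta\cdot I$.*

In the instance of Theorem 1 we have $\rho=1$. So balanced slashing is robust after multiplying its stakes and allocations by $240\eta/(\theta k)$.

**Corollary 2.** *For fixed $\theta$ and $\beta>0$, there are networks in which every local or submodular function needs $\Omega(k/\log^2k)$ times the stake per validator that balanced slashing needs.*

Finally, take $\beta=0$ and let $\mathcal F$ contain all records. Conditions (2) and (3) then coincide.

**Corollary 3.** *Let $\beta=0$ and $k=|S|$. Suppose that, without faults, the elastic cost of every attack is at least $30\eta$ times its prize. Under balanced slashing, no attack on the remaining services is profitable, however many services are Byzantine and whichever reports they file.*

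## 6 Two Logarithms Are Necessary

We state a combinatorial lemma (§6.1) and derive two lower bounds from it (§6.2). The proofs are in Appendix D.

### 6.1 Light Families

Let $\mathcal J$ be a finite set of services, each with a set $U_j\subseteq V$ of $r$ validators. Call $X\subseteq\mathcal J$ *light* if $|X|\le r^8$ and there are weights $y_{jv}\ge0$, vanishing for $v\notin U_j$, with

$$\sum_v y_{jv}=1\quad(j\in X),\qquad \sum_{j\in X}y_{jv}\le44\quad(v\in V).$$

Subsets of light sets are light. If a light set were known in advance, constant stakes would pay one unit for each of its reports. The next lemma shows that a single function for all light sets needs much more, even if it is not monotone.

**Lemma 3.** *For every sufficiently large power of two $r$, there are $V$ and $\mathcal J$ with the following property. Suppose that functions $\Phi_v:2^{\mathcal J}\to[0,K]$ satisfy*

$$\sum_{v\in U_j}\big(\Phi_v(X)-\Phi_v(X\setminus\{j\})\big)\ \ge\ 1\qquad\text{for all light }X\text{ and all }j\in X. \tag{6}$$

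*Then $K\ge\frac12\ln r\cdot\log_2r$.*

In the proof, each validator has a hidden position $\xi_v\in[0,1]$. A failing service of *scale* $a$ draws its $r$ members with weights $e^{-a\xi_v}$. Most members lie within $O(1/a)$ of zero, but some lie at distance of order $(\ln r)/a$. These distant members can pay for the service, so each scale can hold $\ln r$ times more services than its typical members could afford. Condition (6) nevertheless forces each scale to add about $\ln r$ to the loss of a validator at position zero. There are $\log_2 r$ scales.

### 6.2 Lower Bounds

A *protocol* specifies a mechanism for each instance on which it is used. It is *oblivious* if the losses on an ordered record depend only on that record, the parameters of the services appearing in it, the stakes, $\beta$, $k$, and the range of prizes. Elastic slashing and balanced slashing are both oblivious.

**Theorem 3.** *Fix $\beta\ge0$. Suppose that an oblivious protocol is robust for $C\cdot I$ whenever $I$ has at most $k$ Byzantine services and some slashing function is robust for $I$. Then $C=\Omega(\log^2k)$. This holds even if the guarantee is required only in the budget model, for atomic networks with equal prizes and thresholds 1.*

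So for $\rho$ polynomial in $k$, Corollary 1 is optimal up to a constant factor among oblivious protocols. In general fault models, the margin in Theorem 2 is then optimal even among mechanisms tailored to the instance.

**Theorem 4.** *There is a constant $\varepsilon>0$ such that, for every $\beta>0$, every $\theta\in(0,1]$ and all sufficiently large $k$, some instance has margin at least $\varepsilon\log^2k$ and no robust mechanism. Its network is atomic, with equal prizes and thresholds $\theta$. Its fault model is a general one, whose records consist of at most $k$ full reports.*

## 7 Conclusion

When prizes are within a polynomial factor in $k$, the worst-case margin needed to tolerate $k$ Byzantine services is $\Theta(\log^2k)$, over general fault models and with adversarial ordering. Balanced slashing attains this bound, while local and submodular functions need $\Theta(k)$. This answers the question of Bar-Zur and Eyal in the worst case and up to constants. An optimal slashing function can be monotone, as they expected. It cannot be submodular, and it cannot depend only on a validator's own offenses.

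Several questions remain. With our constants, Proposition 2 gives the better guarantee until $k$ is in the thousands, so deployment calls for a sharper analysis. We do not give an efficient way to compute the margin, although evaluating balanced slashing does not require it. Finally, our lower bounds leave room for a smaller factor in two settings: mechanisms tailored to one network in the budget model, and order-dependent mechanisms for which Byzantine reports always precede the attack.

## A Proofs Deferred from Section 3

**Proof of Proposition 1.** Apply (1) with $X=\emptyset$. Since $L_v\le E_v$, we get $E(A)>\pi(A)+\beta$ for every nonempty record $A$. This gives (2) with $\mu=1$.

Now order a record $X\in\mathcal F$ arbitrarily. Each prefix is in $\mathcal F$, and the next report $j$ is a possible attack after that prefix. By (1), appending $j$ raises the total loss of the validators it names by more than $\pi(s_j)+\beta$. It lowers no other loss. Summing over $j$ gives $E(X)\ge\pi(X)+|X|\beta$, which is (3).

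Under the convention of [2], the first step is unchanged. For the second, the full attack on $s_j$ after a Byzantine record $Z$ costs

$$\sum_v\min\big(w(v,s_j),\ \sigma_v-E_v(Z)\big)=E(Z\cup\{j\})-E(Z),$$

where $j$ is the full report. The same sum gives (3). ∎

## B Proofs Deferred from Section 4

**Proof of Proposition 2.** A record $X\in\mathcal F$ has at most $k$ reports, so $L_v(X)\le\frac{k}{k+1}\sigma_v$. An attack $A$ therefore raises $L_v$ by at least $E_v(A)/(k+1)$. By (2), its total cost exceeds $\pi(A)+\beta$. ∎

**Proof of Theorem 1.**

*The graph.* Let $m=64k^4$. We need a simple graph with $m$ vertices and $km$ edges in which every set $X$ of at most $k$ edges touches at least $|X|/2$ vertices.

Include each edge independently with probability $p=4k/m$. The probability that some $t\le k$ vertices span at least $2t$ edges is at most

$$\sum_{t=1}^k m^t\Big(\frac{etp}{4}\Big)^{2t}\le\sum_{t\ge1}(mk^2p^2)^t=\sum_{t\ge1}4^{-t}=\frac13 .$$

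The expected number of edges is $2k(m-1)$. By Chebyshev's inequality, there are at least $km$ edges with probability above $1/2$. Choose a graph that has at least $km$ edges and no such dense set, and delete the surplus edges.

*The instance.* Vertices are validators and edges are services. Each service has threshold $\theta$ and prize $\pi=\beta/(km)$. Let $d=\pi+\beta$. Each validator has stake $\sigma=kd/4$ and allocates all of it to each incident edge. Any $k$ services may be Byzantine.

Every nonempty record $A$ has $E(A)\ge2\theta\sigma$ and $\pi(A)+\beta\le2d$. Every $X\in\mathcal F$ has $E(X)\ge\sigma|X|/2$. So the margin is at least $\min(\theta k/4,\,k/8)\ge\theta k/8$.

*No local function is robust.* Suppose that $L$ is local and robust. Identify each edge with its full report, and let $k'=\lfloor k/2\rfloor$. For an edge $s$ at $v$, define

$$g_v(s)=\min_B\big(L_v(B\cup\{s\})-L_v(B)\big),$$

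where $B$ ranges over sets of at most $k'$ other edges at $v$.

For $s=uv$, let $B_u$ and $B_v$ attain the two minima. Since the graph is simple, no edge of $B_u$ touches $v$ and no edge of $B_v$ touches $u$. Apply (1) with $X=B_u\cup B_v$ and $A=\{s\}$. By locality,

$$g_u(s)+g_v(s)>d.$$

Assign each edge $s$ to an endpoint $v$ with $g_v(s)>d/2$. Some vertex $v$ receives at least $k\ge k'+1$ edges. Adding $k'+1$ of them one at a time raises $L_v$ by more than $(k'+1)d/2\ge\sigma$. This contradicts $L_v\le\sigma$.

The argument uses only full reports, locality, and $0\le L_v\le\sigma$. It therefore also applies to elastic slashing with any allocations on the same edges. ∎

## C Proofs Deferred from Section 5

We write $c(H)=\sum_{v\in H}c_v$ and $D(J)=\sum_{j\in J}D_j$.

**Proof of Lemma 1.** Fix $t$, write $p=p^t$ and $q=q^t$, and let $x_{jv}=b_{jv}\min(1,e^{q_j-p_v})$. Equation (4), and equation (5) together with $p^t\le p^{t+1}$, give

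$$\sum_vx_{jv}=D_j,\qquad \sum_{j\in X}x_{jv}\ \ge\ c_v\big(1-e^{-p_v}\big). \tag{7}$$

For $\tau\ge0$, let $H(\tau)=\{v:p_v>\tau\}$ and $J(\tau)=\{j\in X:q_j>\tau\}$. Let $g=\ln(4k)$.

*High reports need high validators.* If $j\in J(\tau)$ and $v\notin H(\tau)$, then $x_{jv}=b_{jv}$. Since $J(\tau)\in\mathcal F$, (3) and (7) give

$$5D(J(\tau))\le\frac{E(J(\tau))}{\eta}\le c(H(\tau))+\sum_{j\in J(\tau)}\sum_{v\notin H(\tau)}b_{jv}\le c(H(\tau))+D(J(\tau)).$$

Hence

$$D(J(\tau))\le\tfrac14\,c(H(\tau)). \tag{8}$$

*High validators need high reports.* Let $v\in H(\tau+g)$. Then $p_v>\ln4$, so (7) gives $\sum_jx_{jv}\ge\frac34c_v$. Each report outside $J(\tau)$ contributes at most $c_ve^{-g}=c_v/(4k)$, and there are at most $k$ reports. So the reports in $J(\tau)$ contribute at least $c_v/2$. Summing over $v$,

$$c(H(\tau+g))\le2D(J(\tau)). \tag{9}$$

*Halving.* By (8) and (9), $D(J(\tau+g))\le\frac12D(J(\tau))$. We have $D(J(0))\le6k\rho\,d_{\min}$, and every demand is at least $6d_{\min}$. Thus $J(ig)$ is empty for $i=\lfloor\log_2(k\rho)\rfloor+1$. By (9), $H((i+1)g)$ is empty. So $p_v\le(i+1)g\le\eta-1$ for every $v$. ∎

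**Proof of Lemma 2.** Rewrite (5) for $X$ as

$$c_v=c_ve^{-p_v^{t+1}}+\sum_{j\in X}b_{jv}\min\big(1,e^{q_j^t-p_v^{t+1}}\big).$$

Levels are nondecreasing in the record, so $\Delta\ge0$ and $\hat q_j^t\ge q_j^t$ for $j\in X$. Replacing $p,q$ by $\hat p,\hat q$ therefore multiplies each term on the right by at least $e^{-\Delta}$. Equation (5) for $X\cup A$ now gives

$$c_v\ \ge\ e^{-\Delta}c_v+\sum_{j\in A}b_{jv}\min\big(1,e^{\hat q_j^t-\hat p_v^{t+1}}\big).\qquad∎$$

**Proof of Theorem 2.** Fix $X\in\mathcal F$ and a nonempty record $A$ on other services. Let $p,q$ be the levels for $X$, and let $\hat p,\hat q$ be the levels for $X\cup A$. For $0\le t<2R$, define

$$\Delta_v^t=\hat p_v^{t+1}-p_v^{t+1},\qquad y_{jv}^t=b_{jv}\min\big(1,e^{\hat q_j^t-\hat p_v^{t+1}}\big),$$

$$\delta_v^t=\min\big(E_v(X\cup A),\,c_v\hat p_v^{t+1}\big)-\min\big(E_v(X),\,c_vp_v^{t+1}\big).$$

The cost of the attack is $\frac1{2R}\sum_{t=0}^{2R-1}\sum_{v\in U(A)}\delta_v^t$.

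*The cost in one round.* The subtracted term in $\delta_v^t$ is at most $\sum_{j\in X}\alpha_{jv}$ and at most $c_vp_v^{t+1}$. By Lemma 1, it is also at most $c_v(\eta-1)=\sigma_v-c_v$. The first term is the minimum of $\sum_{j\in X\cup A}\alpha_{jv}$, $c_v\hat p_v^{t+1}$ and $\sigma_v$. Hence

$$\delta_v^t\ \ge\ \min\Big(\sum_{j\in A}\alpha_{jv},\ c_v\Delta_v^t,\ c_v\Big)\ \ge\ \sum_{j\in A}y_{jv}^t. \tag{10}$$

The second inequality uses $y_{jv}^t\le\alpha_{jv}$, Lemma 2, and $1-e^{-\Delta}\le\min(1,\Delta)$.

Split $A$ into $A_1=\{j\in A:\hat q_j^R\le\eta\}$ and $A_2=A\setminus A_1$.

*The first $R$ rounds pay for $A_1$.* Let $j\in A_1$ and $u_t=\hat q_j^{t+1}-\hat q_j^t\ge0$. By (4) at time $t+1$,

$$\sum_vy_{jv}^t\ \ge\ e^{-u_t}\sum_vb_{jv}\min\big(1,e^{\hat q_j^{t+1}-\hat p_v^{t+1}}\big)=e^{-u_t}D_j .$$

At time 0, equation (4) gives $e^{\hat q_j^0}=D_j/\sum_vb_{jv}\ge d_{\min}/\sum_v\sigma_v$. Therefore

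$$\sum_{t<R}u_t=\hat q_j^R-\hat q_j^0\le R.$$

By Jensen's inequality, $\sum_{t<R}e^{-u_t}\ge R/e$. Since $y_{jv}^t=0$ for $v\notin U(A)$, (10) shows that the rounds $t<R$ contribute at least

$$\frac{D(A_1)}{2e}=\frac3e\big(\pi(A_1)+|A_1|\beta\big) \tag{11}$$

to the cost.

*The last $R$ rounds pay for $A_2$.* Let $t\ge R$, so that $\hat q_j^t>\eta$ for all $j\in A_2$. There are two cases for a validator $v$.

- If $\hat p_v^{t+1}\le\eta$, then $y_{jv}^t=b_{jv}$ for all $j\in A_2$. By (10), $\delta_v^t\ge\sum_{j\in A_2}b_{jv}$.
- If $\hat p_v^{t+1}>\eta$, then $\Delta_v^t>1$ by Lemma 1. By (10), $\delta_v^t\ge\min(c_v,\sum_{j\in A}\alpha_{jv})$.

In both cases $\delta_v^t\ge E_v(A_2)/\eta$. If $A_2\ne\emptyset$, then by (2) the rounds $t\ge R$ contribute at least

$$\frac{E(A_2)}{2\eta}\ \ge\ 15\big(\pi(A_2)+\beta\big). \tag{12}$$

If $A_2$ is empty, then (11) exceeds $\pi(A)+\beta$ because $3>e$. Otherwise, the sum of (11) and (12) does. This proves (1). ∎

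## D Proofs Deferred from Section 6

### D.1 Proofs Deferred from Subsection 6.1

We use Hoeffding's inequality and two Chernoff bounds. Let $Q$ be a sum of independent variables in $[0,b]$, with mean $\nu$. Then $\Pr[Q\le\nu/2]\le e^{-\nu/(8b)}$, and $\Pr[Q\ge2\nu']\le e^{-\nu'/(3b)}$ for every $\nu'\ge\nu$. We call a quantity *negligible* if it is $r^{-\omega(1)}$.

**Proof of Lemma 3.**

*The construction.* Let $\lambda=\ln r$ and $N=r^8$. The set $V$ consists of $r$ disjoint groups $V_1,\dots,V_r$, each of size $r^7$. The *scales* are the $\log_2r$ numbers $a\in\{r,2r,4r,\dots,r^2/2\}$. A service $j\in\mathcal J$ is a pair $(a_j,U_j)$, where $a_j$ is a scale and $U_j$ contains one validator from each group.

We draw a random set $X\subseteq\mathcal J$. First choose independent uniform positions $\xi_v\in[0,1]$. Then include each service $j$ of scale $a$ independently with probability

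$$P_j(\xi)=M_a\prod_{v\in U_j}\frac{a\,e^{-a\xi_v}}{r^7},\qquad M_a=\frac{N\lambda}{a}.$$

For large $r$, this is at most $N\lambda r^{-5r}\le1$. Define

$$W_{ia}=r^{-7}\sum_{v\in V_i}a\,e^{-a\xi_v},\qquad Y=\sum_{j\in X}a_j .$$

Given $\xi$, the expected number of services of scale $a$ in $X$ is $M_a\prod_iW_{ia}$. For fixed $a$, the variables $W_{ia}$ are independent with mean $1-e^{-a}$. Hence

$$\mathbb E[Y]=N\lambda\sum_a(1-e^{-a})^r=(1-o(1))\,N\lambda\log_2r. \tag{13}$$

*Step 1: $X$ is light except with negligible probability.* Each $W_{ia}$ is an average of $r^7$ independent variables in $[0,r^2]$. By Hoeffding's inequality, $\Pr[W_{ia}>1+1/r]\le e^{-2r}$. Call $\xi$ *regular* if $W_{ia}\le1+1/r$ for all $i$ and $a$. This fails with negligible probability. For regular $\xi$ and fixed $a$, the product of $W_{ia}$ over any set of groups is at most $e$.

For regular $\xi$, the expected size of $X$ is at most $e\sum_aM_a\le2er^7\lambda\le r^8/2$. So $|X|>r^8$ has negligible probability.

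Next, define

$$\gamma(z)=\begin{cases}\dfrac{8e^z}{r\lambda}&\text{if }\lambda/4<z\le\lambda/2,\\[4pt]0&\text{otherwise,}\end{cases}$$

and let $y_{jv}=\gamma(a_j\xi_v)$ for $v\in U_j$. We bound the total weight at each service and at each validator.

Let $Z_1,\dots,Z_r$ be independent exponential variables with mean 1. Integrating $P_j$ over the positions of the members of $j$ shows that the expected number of services $j\in X$ of scale $a$ with $\sum_vy_{jv}<1$ is at most

$$M_a\Pr\Big[\sum_{i=1}^r\gamma(Z_i)<1\Big].$$

Each $\gamma(Z_i)$ has mean $2/r$ and lies in $[0,\,8/(\sqrt r\lambda)]$. So the probability is at most $e^{-\sqrt r\lambda/32}$. Except with negligible probability, every $j\in X$ therefore has $\sum_vy_{jv}\ge1$.

Now fix a regular $\xi$ and a validator $v$. The intervals $(\lambda/(4a),\lambda/(2a)]$ are disjoint, so $\gamma(a\xi_v)>0$ for at most one scale $a$. For that scale, the number of services in $X$ that contain $v$ is a sum of independent indicators with mean at most

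$$\nu'=e\cdot M_a\,\frac{a\,e^{-a\xi_v}}{r^7}=e\cdot r\lambda\,e^{-a\xi_v}.$$

Since $a\xi_v\le\lambda/2$, we have $\nu'\ge\sqrt r\lambda$. Except with negligible probability, this number is at most $2\nu'$, and then

$$\sum_{j\in X}y_{jv}\le2\nu'\gamma(a\xi_v)=16e<44 .$$

Take a union bound over the $N$ validators, and scale each service's weights down to sum to 1. This shows that $X$ is light except with negligible probability.

*Step 2: the exceptional sets contribute little.* Let $\mathcal B$ be the event that $X$ is not light. We have $\mathbb E[W_{ia}^2]\le1+r^{-3}$, so $\mathbb E[\prod_iW_{ia}^2]\le e$. Let $\Lambda=\sum_aM_a\prod_iW_{ia}$ be the expected size of $X$ given $\xi$. Then

$$\mathbb E\big[|X|^2\big]\le\mathbb E[\Lambda^2+\Lambda]=r^{O(1)}.$$

Since $Y\le r^2|X|$, Step 1 and the Cauchy–Schwarz inequality show that $\mathbb E[Y\mathbf 1_{\mathcal B}]$ is negligible.

*Step 3: moving one validator.* Let $\bar\Phi_v(\xi)=\mathbb E[\Phi_v(X)\mid\xi]$. This is a multilinear polynomial in the probabilities $P_j$. As in the Margulis–Russo formula [16],

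$$P_j\,\frac{\partial\bar\Phi_v}{\partial P_j}=\mathbb E\Big[\mathbf 1_{j\in X}\big(\Phi_v(X)-\Phi_v(X\setminus\{j\})\big)\ \Big|\ \xi\Big].$$

We have $\partial P_j/\partial\xi_v=-a_jP_j$ for every $v\in U_j$, and $\partial P_j/\partial\xi_v=0$ for all other $v$. By the chain rule,

$$-\frac{\partial\bar\Phi_v}{\partial\xi_v}=\mathbb E\Big[\sum_{j\in X:\ v\in U_j}a_j\big(\Phi_v(X)-\Phi_v(X\setminus\{j\})\big)\ \Big|\ \xi\Big].$$

The integral of the left side over $\xi_v\in[0,1]$ is a difference of two values of $\bar\Phi_v$, so it is at most $K$. Integrate over the other positions and sum over $v$:

$$NK\ \ge\ \mathbb E\Big[\sum_{j\in X}a_j\sum_{v\in U_j}\big(\Phi_v(X)-\Phi_v(X\setminus\{j\})\big)\Big].$$

By (6), the inner sum is at least 1 when $X$ is light. It is always at least $-rK$. Hence

$$NK\ \ge\ \mathbb E[Y]-(1+rK)\,\mathbb E[Y\mathbf 1_{\mathcal B}].$$

By (13) and Step 2, $K\ge(1-o(1))\,\lambda\log_2r$. ∎

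### D.2 Proofs Deferred from Subsection 6.2

Let $r$ be the largest power of two with $r^8\le k$, so that $\ln r\cdot\log_2r=\Theta(\log^2k)$. Take $V$ and $\mathcal J$ from Lemma 3. In both proofs, validators have equal stakes and allocate them fully to each service $j$ whose set $U_j$ contains them. All prizes equal $\pi$, and $d=\pi+\beta$. We identify each service with its full report.

**Proof of Theorem 3.** Fix any $\pi>0$. For a nonempty light set $X$, let $I_X$ be the instance with validators $V$, services $X$, stakes $88d$ and thresholds 1. Any set of its services may be Byzantine. This is a budget model with at most $k$ Byzantine services, and all its reports are full.

Let $y$ be the weights that show that $X$ is light. For $Z\subseteq X$, set

$$L_v(Z)=2d\sum_{j\in Z}y_{jv}.$$

This loss is monotone, is at most $88d$, and vanishes unless $Z$ names $v$. So $L$ is a slashing function. It charges an attack $A$ exactly $2d|A|>\pi(A)+\beta$, so it is robust for $I_X$.

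By assumption, the protocol is robust for $C\cdot I_X$. Let $\Phi_v(X)$ be $1/d$ times the loss it assigns to $v$ in that instance, averaged over all orderings of $X$. Set $\Phi_v=0$ on the empty set and on sets that are not light. Then $0\le\Phi_v\le88C$.

Let $X$ be light and $j\in X$. A uniformly random ordering of $X$ induces a uniformly random ordering of $X\setminus\{j\}$. By obliviousness, the average loss of $v$ on $X\setminus\{j\}$ in $C\cdot I_X$ equals $d\,\Phi_v(X\setminus\{j\})$. Average (1) over all orderings, with Byzantine record $X\setminus\{j\}$ and attack $\{j\}$. This gives (6). By Lemma 3,

$$88C\ge\tfrac12\ln r\cdot\log_2r.\qquad∎$$

**Proof of Theorem 4.** Take $k$ large enough that Lemma 3 applies and $r\ge1/\theta$. Let $S=\mathcal J$, with thresholds $\theta$ and prizes $\pi=\beta/|\mathcal J|$. Give every validator the stake

$$\sigma=\tfrac13\,d\,\ln r\cdot\log_2r,$$

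and let $\mathcal F$ be the family of light sets.

Every nonempty record $A$ has $E(A)\ge\theta r\sigma\ge\sigma$ and $\pi(A)+\beta\le2d$. Every light set $X$ names at least $|X|/44$ validators, so $E(X)\ge\sigma|X|/44$. The margin is therefore at least $\sigma/(44d)=\Omega(\log^2k)$.

Suppose that a mechanism $L$ is robust. Let $\Phi_v(X)$ be the average of $L_v/d$ over all orderings of $X$, so that $0\le\Phi_v\le\sigma/d$. For light $X$ and $j\in X$, the record $X\setminus\{j\}$ is in $\mathcal F$. Averaging (1) as in the previous proof gives (6). Lemma 3 then yields $\sigma/d\ge\frac12\ln r\cdot\log_2r$, which contradicts the choice of $\sigma$. ∎
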